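# The Cost of Independent Price Experiments in Personalized Logit Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller learns personalized prices and an unconstrained assortment from randomized offers. Demand follows a logit model whose parameter has $\ell_1$ norm at most $R$. The revenue guarantee of Chen, Owen, Pixton, and Simchi-Levi (2021) for this problem has a constant that is exponential in $R$. We study how far this constant can be reduced, and find that the answer depends on the correlation between the experimental prices of different products. Suppose that all products are offered, each price is uniform on a feasible interval of width $w$, and the number of products is between $\sqrt{wR/(2e)}$ and $o(R/\log R)$. If prices are drawn independently, the logarithm of the minimax sample size for an average revenue gap $\epsilon$ is asymptotic to $\sqrt{2wR/e}$, as $R\to\infty$ and then $\epsilon\to0$. With the same marginal distributions, one common price requires only polynomially many samples, and staggered prices require $e^{\Theta(R)}$. For a guarantee that covers every feature vector, assuming independent records and a minimum-eigenvalue condition, the best dependence on $R$ and the sample size $n$ is $e^R/n$, up to powers of $R$ and a logarithm.

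**Keywords:** multinomial logit • personalization • price experiments • minimax lower bounds

## 1. Introduction

A firm that wants to personalize prices first needs data in which prices vary. A natural way to obtain such data is to draw a separate random price for each product. This removes endogeneity and keeps the prices from being collinear.

Chen et al. (2021) give a finite-sample theory for learning from such records. They fit a personalized logit model with $J$ products and $d$ features by maximum likelihood over an $\ell_1$ ball of radius $R$, and then optimize the fitted model. Their Theorem 2 bounds the lost revenue, with high probability, by

$$\frac{C(R,\psi)}{\nu\rho}\,J^4(d+1)\sqrt{\frac{\log(2nJ(d+1))}{n}}.\tag{1}$$

Here $\nu$ measures how often each product is offered, $\rho$ measures the variation in features and in that product's price, and $\psi$ is a sub-Gaussian norm. Their proof gives a constant of order $e^{3R}$, and they leave open a lower bound that is sharp in the constants. Since $R$ sums the coefficients of all products, it is large in any sizable product line.

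The quantities $\nu$, $\rho$, and $\psi$ describe one product at a time. We show that experiments that agree on all three can have very different sample complexities. The table gives the minimax number of records needed for a small fixed gap $\epsilon$, averaged over customers, when any assortment is feasible. It takes $J=\lceil\sqrt R\rceil$ and $R\to\infty$, with $d$ fixed and every product offered at a price that is uniform on an interval of fixed width $w$.

| Joint distribution of prices | Records needed |
|---|---|
| One common price | $R^{O(1)}$ |
| Independent prices | $\exp\big((1-O(\epsilon)+o(1))\sqrt{2wR/e}\big)$ |
| Staggered prices | $\exp(\Theta(R))$ |

The middle row is our main result. With many independent prices, nearly every customer finds a deep discount and buys something. The records then reveal how products compare with one another, but say little about how they compare with not buying. That second comparison determines the optimal price level. The square root arises because a hard market must divide the budget $R$ between the number of products and their price sensitivities.

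The lower bound applies to every learning rule. The rule of Chen et al. attains the same exponent, so any substantial saving must come from changing the experiment. We also obtain the exponent for randomized assortments and for smaller product lines. Finally, for the guarantee over all feature vectors in (1), again with unconstrained assortments, we improve $e^{3R}/\sqrt n$ to $e^R/n$ up to polynomial factors and a logarithm, and give a matching example.

## 2. Literature Review

Independent uniform prices are a standard form of exploration in multiproduct logit pricing. They appear in the exploration periods of Javanmard et al. (2019) and in the initialization of Erginbas et al. (2025). Javanmard et al. also show that the revenue loss is quadratic in the parameter error, with unspecified constants that depend on the parameter radius. Thus the rate $1/n$ is not new in itself. Our subject is the factor that multiplies it.

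For offline data, Han et al. (2025) obtain minimax rates for capacitated assortments with fixed prices. Their lower bound uses attractive products to crowd out information about others, at a polynomial cost. Zhang et al. (2026) treat joint pricing and assortment decisions under a capacity constraint. Their guarantees have square-root form and are expressed through the inverse Hessian of the likelihood at the true parameter. They measure the value of a given amount of information. We ask how much information a given randomization supplies in the worst case.

In binary logistic regression, Chardon et al. (2024) contrast a linear dependence on the signal strength for Gaussian designs with an exponential dependence for Bernoulli designs. Our Theorem 4(b) adapts the mechanism of their Bernoulli example. In marketing, Huber and Zwerina (1996) show that choice sets with balanced utilities are more informative, which is the qualitative idea behind our comparison of designs. Chen, Cire, Hu, and Lagzi (2021) assume a common historical price when they evaluate a model-free method on symmetric logit demand. To our knowledge, neither the growth rate $e^{\Theta(\sqrt R)}$ nor its constant has appeared before.

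We use three standard tools: the markup formula for logit pricing (Li and Huh 2011, Gallego and Wang 2014), Hellinger bounds for maximum likelihood (van de Geer 2000), and the methods of Le Cam and Assouad (Tsybakov 2009).

Section 3 describes the model and the experiments. Section 4 states and proves the bounds, with proofs of lemmas in the appendix. Section 5 gives a numerical example, and Section 6 concludes.

## 3. The Logit Model and the Price Experiment

We use the model of Chen et al. (2021). A customer has features $z\in[-1,1]^d$. Prices lie in $[p_{\min},1]$, and $w=1-p_{\min}\in(0,1)$. The parameter $\theta=(\gamma_j,\beta_j)_{j\in[J]}$ belongs to $\Theta=\{\|\theta\|_1\le R\}$. Throughout, $R\ge\max\{16,1/w\}$, and $c,C$ denote positive absolute constants.

At price $t$, product $j$ has attraction $u_j(t)=\exp(\langle\gamma_j,z\rangle+\beta_jt)$. When assortment $S$ is offered at prices $\boldsymbol p$, the choice probabilities are

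$$P_0=\frac1{1+\sum_{l\in S}u_l(p_l)},\qquad P_j=u_j(p_j)P_0\quad(j\in S),$$

where $0$ denotes no purchase. The expected revenue is $f=\sum_{j\in S}p_jP_j$. For any number $a$,

$$f-a=P_0\Big(\sum_{j\in S}(p_j-a)u_j(p_j)-a\Big).\tag{2}$$

Every $S\subseteq[J]$ is feasible. By (2), the optimal revenue $r$ is the unique solution in $(0,1)$ of

$$r=\sum_{j=1}^J\max_{t\in[p_{\min},1]}(t-r)u_j(t).\tag{3}$$

The unique optimal decision offers all products. It charges $1$ for product $j$ if $\beta_j\ge0$, and otherwise the projection of $r+1/|\beta_j|$ onto $[p_{\min},1]$. The *gap* of a decision at $z$ is $r-f$, computed under the true parameter $\theta^*\in\Theta$.

### 3.1. Maximum Likelihood and the Minimax Gap

A *design* is a distribution of offers $(S,\boldsymbol p)$. Except in Theorem 4(a), we make the following assumption.

**Assumption 1.** *The $n$ records are independent and identically distributed. In each record, $z$ has distribution $\pi$, the offer is drawn from the design independently of $z$, and the choice follows the model with parameter $\theta^*$.*

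The *plug-in rule* maximizes the likelihood over $\Theta$ to obtain $\hat\theta$, and gives each new customer the decision that is optimal under $\hat\theta$. We compare it with all rules, possibly randomized, that map the records and a new feature vector to a decision. The minimax gap of a design is

$$\mathcal G_n=\inf_{\text{rule}}\ \sup_{\theta^*\in\Theta,\ \pi}\ \mathbb E\,[\text{gap at a new }z\sim\pi].$$

### 3.2. Three Designs with the Same Marginals

Fix $\nu\in(0,1]$, and let each of $U_1,\dots,U_J$ be uniform on $[0,1)$. Offer product $j$ when $U_j<\nu$, at price $p_{\min}+wU_j/\nu$. We call any such design *$\nu$-uniform*. We study three examples.

1. In the *common* design, $U_1=\dots=U_J$.
2. In the *independent* design, the $U_j$ are independent.
3. In the *staggered* design, $U_j=U+j/\lceil2/\nu\rceil \pmod 1$ for one uniform $U$, so that discounts rotate among the products.

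For each $j$, the joint law of the features, the inclusion of product $j$, and its price is the same in all three designs.

### 3.3. Discussion of the Parameters

There is something to learn only when $J<R$. Indeed, if $J\ge R$, the inequality $e^v\ge1+v$ gives

$$1+\sum_{l\ne j}u_l(1)\ge J-(R-|\beta_j|)\ge|\beta_j|\quad\text{for every }j.$$

Then $r\ge1-1/|\beta_j|$ for every $j$, and charging $1$ for everything is optimal. A factor exponential in $R$ is therefore also exponential in the number of products whenever the problem is nontrivial.

Chen et al. state their exposure condition with $\nu\le1/J$, although the uniformly random assortments in their simulations have exposure $1/2$. We allow every $\nu\in(0,1]$. The cost of independence arises when a typical offer contains many products.

## 4. Theory

For a given customer and offer, let

$$H^2(\theta,\hat\theta)=\sum_{l\in S\cup\{0\}}\Big(\sqrt{P_l}-\sqrt{\hat P_l}\Big)^2,$$

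where hats denote quantities computed under $\hat\theta$. We write $H_z^2$ for its average over the design, and $\bar H^2$ for the further average over $z$.

### 4.1. The Exponent for Independent Prices

Define

$$F(k,x)=x-k\log\Big(1-\nu+\frac{2\nu kx}{wR}\Big),\qquad \Phi(R)=\inf_{x>0}\ \max_{0\le k\le J}F(k,x),$$

where $k$ is real and $F(0,x)=x$. Let $\lambda$ be the maximum of $\chi(y)=-y\log(1-\nu+\nu y)$ over $y>0$, and let $y_*$ be the maximizer. Put $k_*=y_*\sqrt{wR/(2\lambda)}$. For $\nu=1$ we have $\lambda=y_*=1/e$, and for $\nu=1/2$ we have $\lambda\approx0.145$.

**Lemma 1** (The Exponent). *The following statements hold for every $R\ge3$. Let $\varphi(k)=\inf_{x>0}F(k,x)$.*

*a. We have $\Phi(R)=\max_{0\le k\le J}\varphi(k)\le\sqrt{2\lambda wR}\le\sqrt R$. If $J\ge k_*$, then $\Phi(R)=\varphi(k_*)=\sqrt{2\lambda wR}$.*

*b. If $\nu=1$, then $e^{\Phi(R)}=(ewR/(2k^2))^k$ with $k=\min\{J,\sqrt{wR/(2e)}\}$.*

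*c. If $k_0$ maximizes $\varphi$ on $[0,J]$ and $k=\max\{1,\lfloor k_0\rfloor\}$, then $\varphi(k)^+\ge\Phi(R)-1-\log R$.*

*d. If $0<R'\le R$, then $\Phi(R')\ge(R'/R)\Phi(R)$.*

**Theorem 1** (Minimax Gap under Independent Prices). *Let $J\le R/(4\log R)$ and $R'=R-J\log R$. For the independent $\nu$-uniform design and every $n\ge1$,*

$$c\min\Big\{\frac{w^2}{d^2R},\ \frac1{R^{5/2}}\cdot\frac{d\,e^{\Phi(R')}}{n}\Big\}\ \le\ \mathcal G_n\ \le\ \frac{CR^5J\log(nR)}{\nu}\cdot\frac{d\,e^{\Phi(R)}}{n}.$$

*The plug-in rule attains the upper bound.*

By Lemma 1, $\Phi(R)-\Phi(R')\le J\log R/\sqrt R$. Hence, for fixed $\nu$, $J=O(\sqrt R)$, and all sufficiently large $n$, the minimax gap is $de^{\Phi(R)}/n$ up to a factor $R^{O(1)}\log n$. The same exponent governs the sample size needed for a small constant gap.

**Corollary 1** (Sample Complexity). *Fix $\nu$, $w$, $d$, and $0<\epsilon\le\min\{w,1/4\}/100$. Let $R\to\infty$ with $k_*\le J=o(R/\log R)$. For the independent design, the least sample size $N$ with $\mathcal G_N\le\epsilon$ satisfies*

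$$1-\frac{50\epsilon}{wy_*}-o(1)\ \le\ \frac{\log N}{\sqrt{2\lambda wR}}\ \le\ 1+o(1).$$

We prove these results in the next two subsections.

### 4.2. Revenue Upper Bound

The proof passes from Hellinger distance to revenue without bounding the parameter error. It therefore needs no eigenvalue condition on the features.

**Lemma 2** (Likelihood Bound). *For every customer and offer, $H^2(\theta,\theta')\le\|\theta-\theta'\|_1^2/4$. With probability at least $1-1/n$,*

$$\bar H^2(\theta^*,\hat\theta)\le8J(d+1)\log(3nR)/n.$$

*This also holds for independent records with arbitrary distributions of $(z,S,\boldsymbol p)$, if $\bar H^2$ is the average of $H^2$ over these distributions.*

Call an interval $I=[\tau,1]\subseteq[p_{\min},1]$ *unsaturated* for $(\theta,z)$ if $\sum_j\sup_Iu_j\le6R$. We say that a $\nu$-uniform design has *visibility* $\kappa$ if

$$\mathbb E[P_0\mid j\in S,\ p_j=t]\ge\kappa$$

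for every $\theta\in\Theta$, $z$, and $j$, and for almost every $t$ in any unsaturated interval. In words, the rest of the offer must leave a probability $\kappa$ of observing no purchase.

**Lemma 3** (Visibility). *The common design has visibility $1/(7R)$. If $J\le R$, the independent design has visibility $e^{-\Phi(R)}/(7R)$, and every $\nu$-uniform design has visibility $e^{-R}/(7R)$.*

**Lemma 4** (Stability of Revenue). *Fix $z$ and $\theta,\hat\theta\in\Theta$ with optimal revenues $r,\hat r\le1-1/(2R)$. Then $I=[\max\{r,\hat r,p_{\min}\},1]$ is unsaturated for both parameters. Put $h_j=\sqrt{u_j}-\sqrt{\hat u_j}$ and $D=\sum_j\int_Ih_j^2$. Then $(r-\hat r)^2\le CRD$, and the optimal decision for $\hat\theta$ has gap at most $CR^3D$ under $\theta$.*

**Proposition 1.** *Suppose that a $\nu$-uniform design has visibility $\kappa$. For every $z$ and $\theta,\hat\theta\in\Theta$, the optimal decision for $\hat\theta$ has gap at most $CR^4H_z^2(\theta,\hat\theta)/(\nu\kappa)$ under $\theta$.*

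**Proof of Proposition 1.** First suppose that $r,\hat r\le1-1/(2R)$. Put $\Delta_l=\sqrt{P_l}-\sqrt{\hat P_l}$. For $j\in S$,

$$\sqrt{P_0}\,h_j(p_j)=\Delta_j-\sqrt{\hat u_j(p_j)}\,\Delta_0.$$

Since $I$ is unsaturated for $\hat\theta$,

$$\sum_{j\in S:\,p_j\in I}P_0h_j(p_j)^2\le2\sum_{j\in S}\Delta_j^2+12R\Delta_0^2\le12RH^2.$$

Since $I$ is unsaturated for $\theta$, the average of the left side over the design is at least $\nu\kappa D/w$. Thus

$$D\le12RH_z^2/(\nu\kappa),\tag{4}$$

and Lemma 4 gives the claim.

If $r,\hat r\ge1-1/R$, both parameters prescribe price $1$ for all products, and the gap is zero.

In the remaining case, one parameter, say $\theta_0$, has optimal revenue below $1-1/R$. The other, $\theta_1$, has optimal revenue above $1-1/(2R)$. By continuity, some $\theta_s=(1-s)\theta_0+s\theta_1$ has optimal revenue exactly $1-1/(2R)$. Lemma 4 and (4), applied to $\theta_0$ and $\theta_s$, give

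$$\frac1{4R^2}\le\frac{CR^2}{\nu\kappa}H_z^2(\theta_0,\theta_s).$$

The gap is at most one, so it suffices to show that $H^2(\theta_0,\theta_s)$ is nondecreasing in $s$. For a fixed offer, let $A(s)=-\log P_0$ under $\theta_s$, which is a convex function. Then $H^2=2-2e^{-\Gamma(s)}$, where $\Gamma(s)=[A(0)+A(s)]/2-A(s/2)$. Finally, $\Gamma'(s)=[A'(s)-A'(s/2)]/2\ge0$. ∎

Combine Proposition 1 with Lemma 2 and average over $z$. The exceptional event contributes at most $1/n$. For a design with visibility $\kappa\le1$, the plug-in rule therefore gives

$$\mathcal G_n\le\frac{CR^4Jd\log(nR)}{\nu\kappa n}.\tag{5}$$

### 4.3. Revenue Lower Bound

The hard markets have $k$ identical price-sensitive products. They differ only by a common shift in the utilities of these products.

Let $b\ge4$, $0<\delta\le\min\{w,1/4\}$, and $0\le\iota\le1/11$. For $t\in\{1-\delta,1\}$, put $r_t=t-1/b$ and $\sigma_t=r_t-\iota(1-r_t)\in[5/11,1]$. In *market $t$*,

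$$u_j(p)=\frac{b\sigma_t}{k}\,e^{b(t-p)}\qquad(j\le k).\tag{6}$$

The other products have price-independent attractions that sum to $\iota$ and are the same in both markets. The utility shift between the markets is

$$s=b\delta+\log(\sigma_1/\sigma_{1-\delta})\le b\delta+3\delta\le2b\delta.$$

**Lemma 5** (Two Markets).

*a. Every decision has gap at least $m/24$ in one of the two markets, where $m=\min\{\delta,b\delta^2\}$.*

*b. Fix an offer. Let $Q_v$ be the probability that none of the first $k$ products is bought when their utilities in market $1-\delta$ are raised by $v$. The choice distributions at $v=0$ and $v=s$ satisfy*

$$H^2\le\min\Big\{2Q_0,\ \frac{s^2}4\sup_{0\le v\le s}Q_v(1-Q_v)\Big\}.$$

*This inequality also holds for arbitrary starting utilities.*

The next result applies to every design. It depends on the design only through the deepest discount on offer.

**Proposition 2.** *Let $J\le R/(4\log R)$, $k\in[J]$, $\ell\in[d]$, and $b=R'/(2k)$. Let $0<\delta\le\min\{w,1/4\}$ satisfy $4(\ell-1)b\delta\le1$. Put $X=\max_{j\in S\cap[k]}(1-p_j)$, with $X=0$ if this set is empty, and $q=\mathbb E\,e^{-b(X-\delta)^+}$. If*

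$$8nkq\min\{1,b^2\delta^2\}\le\ell,$$

*then $\mathcal G_n\ge\min\{\delta,b\delta^2\}/96$.*

**Proof of Proposition 2.** Since $R'\ge3R/4$, we have $b\ge\frac32\log R\ge4$. Give each product $j>k$ attraction $1/R$, so that $\iota=(J-k)/R\le1/11$.

Let $\pi$ be uniform on the $\ell$ customer types $e_1,e_1+e_2,\dots,e_1+e_\ell$. Assign a market $t_i\in\{1-\delta,1\}$ to each type $i$. To implement this, put $a_t=bt+\log(b\sigma_t/k)$ and, for $j\le k$, set

$$\beta_j=-b,\qquad\gamma_{j1}=a_{t_1},\qquad\gamma_{ji}=a_{t_i}-a_{t_1}\quad(2\le i\le\ell).$$

For $j>k$, set $\gamma_{j1}=-\log R$. All other coefficients are zero. We have

$$0\le\tfrac34b-\log k\le a_t\le b+\log(R/2),\qquad(\ell-1)s\le\tfrac12<\log2.$$

Hence $\|\theta\|_1\le2kb+J\log R=R$ for all $2^\ell$ assignments.

If one of the first $k$ products is offered, the cheapest has attraction $(b\sigma_{1-\delta}/k)e^{b(X-\delta)}$ in market $1-\delta$. Since $(1+\iota)/(b\sigma_{1-\delta})\le1$, it follows that $Q_0\le ke^{-b(X-\delta)^+}$. This bound is trivial if none of them is offered.

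Consider two assignments that differ only at type $i$. By Lemma 5(b) and $Q_v\le Q_0$, the squared Hellinger distance between their laws of one record is at most

$$2kq\min\{1,b^2\delta^2\}/\ell\le1/(4n).$$

Squared Hellinger distance is subadditive over independent records, and its square root bounds total variation. The two laws of the sample are therefore within total variation $1/2$. By Lemma 5(a), the two expected gaps at type $i$ sum to at least $m/48$, for any rule. Averaging over assignments and types gives $m/96$. ∎

**Proof of Theorem 1.** The upper bound follows from (5) and Lemma 3.

For the lower bound, choose $k$ by Lemma 1(c) at radius $R'$. Let $A=(\Phi(R')-1-\log R)^+$, so that $1+A\le\sqrt R$. Independence and $b=R'/(2k)$ give

$$e^{-x}\,\mathbb P(bX\le x)\le e^{-x}\min\Big\{1,\Big(1-\nu+\frac{2\nu kx}{wR'}\Big)^k\Big\}\le\min\{e^{-x},e^{-A}\}.$$

The integral of the left side over $x>0$ is $\mathbb E\,e^{-bX}$. Therefore

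$$q\le e^{b\delta}(1+A)e^{-A}\le e^{1+b\delta}R^{3/2}e^{-\Phi(R')}.\tag{7}$$

Apply Proposition 2 with $\ell=d$ and $\delta=\xi/b$, where

$$\xi^2=\min\Big\{\frac{w^2}{16d^2},\ \frac{d\,e^{\Phi(R')}}{60nkR^{3/2}}\Big\}.$$

Its conditions hold because $\xi\le w/(4d)$ and $8e^2<60$. We obtain $\mathcal G_n\ge\xi^2/(96b)$. The bound $b\le kb\le R/2$ completes the proof. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 1 and Lemma 1(a). For the lower bound, take $\ell=1$, $\delta=100\epsilon$, and $k=\lfloor y_*\sqrt{wR'/(2\lambda)}\rfloor$. Then (7) applies. Since $R'/R\to1$,

$$\Phi(R')=(1-o(1))\sqrt{2\lambda wR},\qquad b=(1+o(1))\frac{\sqrt{2\lambda wR}}{2wy_*}.$$

Eventually $b\delta\ge1$. Proposition 2 then gives $\mathcal G_n\ge\delta/96>\epsilon$ for all $n\le e^{\Phi(R')-b\delta}/(8ekR^{3/2})$. ∎

### 4.4. Other Designs

The same two propositions cover other couplings and other price distributions.

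**Theorem 2** (Comparison of Designs). *Let $J\le R/(4\log R)$.*

*a. The common design has $\mathcal G_n\le CR^5Jd\log(nR)/(\nu n)$. Every $\nu$-uniform design satisfies this bound multiplied by $e^R$.*

*b. If $J\ge\lceil2/\nu\rceil$, the staggered design has $\mathcal G_n\ge w/384$ whenever $1\le n\le\nu e^{\nu wR/32}/24$.*

*c. Let $J\ge\lfloor\sqrt R\rfloor$. Consider any design that is independent across products and offers each with probability at least $\nu$. Suppose that, given $j\in S$, the second-moment matrix of $(1,p_j)$ has minimum eigenvalue at least $\rho>0$. Then $\mathcal G_n\ge\sqrt\rho/384$ whenever $1\le n\le e^{\nu\rho\sqrt R/4}/(16\sqrt R)$.*

Part (c) includes prices drawn from a finite grid. Larger values of $\nu$ and $\rho$ improve the guarantee (1), yet they strengthen this lower bound.

**Proof of Theorem 2.** Part (a) follows from (5) and Lemma 3. For the other parts we use Proposition 2 with $\ell=1$.

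For (b), take $k=\lceil2/\nu\rceil\le3/\nu$ and $\delta=w/4$. One of $U_1,\dots,U_k$ is below $1/k\le\nu/2$, so $X\ge w/2$. Since $b\ge\nu R/8$, we get $q\le e^{-\nu wR/32}$.

For (c), testing the matrix against $(1,-1)$ gives $\mathbb E[(1-p_j)^2\mid j\in S]\ge2\rho$. Hence $\sqrt\rho\le w$ and $\mathbb P(1-p_j\ge\sqrt\rho\mid j\in S)\ge\rho$. Take $k=\lfloor\sqrt R\rfloor$ and $\delta=\sqrt\rho/4$. Then $b\ge3\sqrt R/8$, and

$$q\le(1-\nu\rho)^k+e^{-3b\sqrt\rho/4}\le2e^{-\nu\rho\sqrt R/4}.$$

In both parts, the stated range of $n$ gives $8nkq\le1$. If that range is nonempty, then also $b\delta\ge1$. Thus $\mathcal G_n\ge\delta/96$. ∎

When demand decreases with price, a common price drawn from a grid reduces the dependence on $R$ to a logarithm, at the cost of a slower rate in $n$.

**Theorem 3** (A Common Price on a Grid). *Suppose that $\beta_j^*\le0$ for all $j$. Each record offers all products at one price, drawn uniformly from $T=\{p_{\min}+wi/K:0\le i<K\}$. Optimize the fitted model over assortments and over price vectors in $T^J$. With probability at least $1-1/n$, the gap averaged over $z\sim\pi$ is at most*

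$$\frac wK+12\sqrt{\frac{KJ(d+1)\log(3nR)}n}.$$

For a small fixed accuracy and $J=\lceil\sqrt R\rceil$, this needs $Jd$ records up to logarithms. Independent draws from the same grid need $e^{\Omega(J)}$ records to bring the gap below the constant in Theorem 2(c).

**Proof of Theorem 3.** Fix $z$. Rounding the optimal prices down to $T$ lowers each by at most $w/K$ and does not lower any attraction. By (2), with $a$ equal to the optimal revenue minus $w/K$, the loss is at most $w/K$.

Now let $r,\hat r$ denote the optimal revenues on the grid. Let $P_l(t)$ denote the choice probabilities when all products cost $t$, and put

$$\eta^2=\sum_{t\in T}\sum_{l=0}^J\Big(\sqrt{P_l(t)}-\sqrt{\hat P_l(t)}\Big)^2=KH_z^2.$$

Let $(S,\boldsymbol p)$ be the fitted optimum and $f$ its true revenue. We claim that $\hat r-f\le2\eta$.

By (2) and optimality, $p_j\ge\hat r$ for $j\in S$. Also, $\hat r\ge t(1-\hat P_0(t))\ge t-\hat P_0(t)$ for $t\in T$. Thus $\omega_j=(p_j-\hat r)/\hat P_0(p_j)$ lies in $[0,1]$, and (2) gives $\hat r=\sum_{j\in S}\omega_j\hat P_j(p_j)$.

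Suppose that $\hat r-f>2\eta$. Since $|P_0(t)-\hat P_0(t)|\le2\eta$, we have $\omega_jP_0(p_j)\le p_j-f$. Hence

$$f=\sum_{j\in S}(p_j-f)\frac{P_j(p_j)}{P_0(p_j)}\ge\sum_{j\in S}\omega_jP_j(p_j).$$

The triangle inequality gives $\sqrt{\hat r}-\sqrt f\le\eta$, and so $\hat r-f\le2\eta$. This contradiction proves the claim.

Exchanging the two models gives $r-\hat r\le2\eta$, and therefore $r-f\le4\eta$. Average over $z$ and apply Jensen's inequality and Lemma 2. ∎

### 4.5. Guarantees for Every Feature Vector

The bound (1) covers every $z$, including customers unlike those in the data. Under that criterion, no choice of design removes the exponential factor.

**Theorem 4** (Uniform Revenue Bound).

*a. Suppose that the records are independent, and put $x_{ij}=(z_i,p_{ij})$. Suppose that $n^{-1}\sum_i\mathbb E[\mathbf 1\{j\in S_i\}x_{ij}x_{ij}^\top]$ has minimum eigenvalue at least $\nu\rho$ for each $j$, as Assumption 2 of Chen et al. implies. With probability at least $1-1/n$, the gap of the plug-in rule is, simultaneously for all $z$, at most*

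$$\frac{CR^5J^4d^2\log(nR)}{\nu\rho}\cdot\frac{e^R}n.$$

*b. Let $J=1$ and $d=2$, and let the training features be $(1,\pm1)$ with equal probabilities. For every design and every rule, there is a $\theta^*\in\Theta$ under which the gap at $z=(1,0)$ is at least $c\min\{w^2,e^R/n\}$ with probability at least $1/4$.*

If the product is always offered at a uniform price, the example in (b) satisfies the condition in (a), with $\nu\rho$ depending only on $w$.

**Proof of Theorem 4.** For (a), any two utilities, including the no-purchase utility, differ by at most $R$. Every available alternative thus has probability at least $e^{-R}/(J+1)$ under both parameters. With $L_l=\log(\hat P_l/P_l)$, the mean value theorem gives

$$H^2\ge\frac{e^{-R}}{4(J+1)}\sum_{l\in S\cup\{0\}}L_l^2\ge\frac{e^{-R}}{8J(J+1)}\sum_{j\in S}(L_j-L_0)^2.$$

In record $i$, we have $L_j-L_0=\langle\hat\theta_j-\theta_j^*,x_{ij}\rangle$, where $\theta_j=(\gamma_j,\beta_j)$. Averaging yields

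$$\nu\rho\|\hat\theta-\theta^*\|_2^2\le8J(J+1)e^R\bar H^2.$$

Proposition 1 is deterministic, so we may apply it with the common design of exposure one, however the data were collected. With the first part of Lemma 2, it bounds the gap at every $z$ by

$$CR^5\|\hat\theta-\theta^*\|_1^2\le CR^5J(d+1)\|\hat\theta-\theta^*\|_2^2.$$

The second part of Lemma 2 completes the proof of (a).

For (b), use (6) with $k=1$, $b=4$, and $\iota=0$, and add $(R-10)z_2$ to the utility. Both intercepts lie in $[3,6]$, so both parameters belong to $\Theta$. On training features, the log odds have absolute value at least $R-16$ along the segment between the two parameters. Lemma 5(b) gives $H^2\le16\delta^2e^{16-R}$.

Take $\delta^2=\min\{w^2/16,\ e^{R-16}/(64n)\}$. The two laws of the sample are then within total variation $1/2$. By Lemma 5(a), under one of the two parameters the gap at $(1,0)$ is at least $\delta^2/6$ with probability at least $1/4$. ∎

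## 5. A Numerical Example

Consider ten identical products with $u_j(p)=e^{20(1-p)}$, all offered at prices that are uniform on $[0.1,1]$. Equation (3) gives an optimal price of about $0.97$. The Fisher information in one record about a common shift of the utilities is $\mathbb E[P_0(1-P_0)]$.

With independent prices, this information is at most

$$\mathbb E\,e^{-20X}\le\int_0^\infty e^{-x}(x/18)^{10}\,dx=\frac{10!}{18^{10}}<1.02\times10^{-6}.$$

With a common price, it equals

$$\frac1{18}\Big(\frac1{11}-\frac1{1+10e^{18}}\Big)\approx5.05\times10^{-3}.$$

One record from the common design thus carries more information about this shift than 4,900 records from the independent design.

## 6. Extensions and Future Work

In the worst case, conditions on one product at a time do not determine how useful a price experiment is. Independent uniform prices incur the factor $e^{\Phi(R)}$, which a common price avoids. A firm need not convert its entire experiment to obtain this benefit. If each offer comes from the common design with probability $\alpha$, then $H_z^2$ is at least $\alpha$ times its value under that design. The polynomial bound of Theorem 2(a) then holds with an additional factor $1/\alpha$.

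Several questions remain open. We have not optimized the polynomial factors, or determined the constant in the exponent for the worst $\nu$-uniform design. Our upper bounds assume a correctly specified model and unconstrained assortments. A capacity constraint can make the optimal decision discontinuous in the parameter and would need a different argument. Common prices also rely on the logit structure to recover substitution patterns, so it would be useful to know which correlations work well under nested or mixed logit demand.

## Appendix. Proofs of the Lemmas

**Proof of Lemma 1.** With $B=1-\nu+\nu y\ge\nu y$, we have $\chi''(y)=-2\nu/B+\nu^2y/B^2<0$. Also,

$$F(k,x)=x+\frac{wR}{2x}\,\chi\Big(\frac{2kx}{wR}\Big).$$

Thus $F$ is concave in $k$, and its definition shows that it is convex in $x$. For a continuous concave-convex function on a product of convex sets, one of them compact, the maximum and infimum can be exchanged (Sion 1958). This gives $\Phi=\max\varphi$.

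At $x_*=\sqrt{\lambda wR/2}$, we have $F(k,x_*)\le\sqrt{2\lambda wR}$, with equality at $k=k_*$. Since $\chi'(y_*)=0$, we also have $\partial_xF(k_*,x_*)=0$, so $\varphi(k_*)=\sqrt{2\lambda wR}$. Finally, $\chi(y)\le-y\log y\le1/e$ for $y\le1$, and $\chi(y)\le0$ otherwise. This proves (a).

For $\nu=1$, the minimum over $x$ is at $x=k$. Hence $\varphi(k)=k\log(ewR/(2k^2))$, and maximizing gives (b).

For (c), use $1-\nu+\nu y\ge\min\{1,y\}$. If $k_0<1$, then $\Phi\le F(k_0,1)\le1+k_0\log(R/k_0)\le1+\log R$, and the claim is trivial. If $k_0\ge1$, then $\Phi\le F(k_0,k_0)\le k_0(1+\log R)$. Concavity and $\varphi(0)=0$ then give $\varphi(\lfloor k_0\rfloor)\ge(1-1/k_0)\Phi\ge\Phi-1-\log R$.

For (d), replacing $(R',x)$ by $(R,xR/R')$ leaves the logarithmic term of $F$ unchanged and multiplies the other term by $R/R'$. The maximum over $k$ of the logarithmic term is nonnegative, so $\Phi(R)\le(R/R')\Phi(R')$. ∎

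**Proof of Lemma 2.** Every partial derivative of $\log P_l$ with respect to $\theta$ is at most one in absolute value. Along the segment from $\theta$ to $\theta'$, the vector $(\sqrt{P_l})_l$ therefore has speed at most $\|\theta-\theta'\|_1/2$. This proves the first claim.

Let $\mathcal N$ be a $1/n$-net of $\Theta$ in $\ell_1$, with $|\mathcal N|\le(3nR)^{J(d+1)}$. Let $\Lambda(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$. Independence gives $\mathbb E\sqrt{\Lambda(\theta)}\le\exp(-n\bar H^2(\theta^*,\theta)/2)$. By Markov's inequality and a union bound, with probability at least $1-1/n$, every $\theta\in\mathcal N$ with $\Lambda(\theta)\ge e^{-1}$ satisfies

$$n\bar H^2(\theta^*,\theta)\le1+2\log(n|\mathcal N|).$$

The net point nearest to $\hat\theta$ has $\Lambda\ge e^{-1}$, by the derivative bound and $\Lambda(\hat\theta)\ge1$. It lies within $1/(2n)$ of $\hat\theta$ in the distance $\bar H$. The triangle inequality gives the stated bound. ∎

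**Proof of Lemma 3.** Under the common design, the event $\{j\in S,\ p_j=t\}$ means that every product is offered at $t$. Then $P_0\ge1/(1+6R)$. Under any design, $P_0\ge e^{-R}/(J+1)$.

For the independent design, write $a_l=\langle\gamma_l,z\rangle$ and $c_l=|a_l|+|\beta_l|$, so that $\sum_lc_l\le R$. The identity

$$a_l+\beta_lp=\tfrac{1+p}2(a_l+\beta_l)+\tfrac{1-p}2(a_l-\beta_l)$$

gives $u_l(p)\le(1+u_l(1))e^{(1-p)c_l/2}$.

Fix $x>0$. Consider the event that every product $l\ne j$ is either absent or has $(1-p_l)c_l\le2x$. On this event, if $p_j=t$ lies in an unsaturated interval,

$$1/P_0\le1+u_j(t)+e^x\sum_{l\ne j}(1+u_l(1))\le(J+6R)e^x\le7Re^x.$$

Let $k$ be the number of indices $l\ne j$ with $wc_l>2x$. The event is independent of $U_j$, and its probability is the product of $1-\nu+2\nu x/(wc_l)$ over these indices. The function $v\mapsto-\log(1-\nu+2\nu x/(wv))$ is increasing and concave. By Jensen's inequality, the probability is at least $(1-\nu+2\nu kx/(wR))^k$. Therefore

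$$\mathbb E[P_0\mid j\in S,\ p_j=t]\ge\frac1{7R}\exp\Big(-\max_{0\le k\le J}F(k,x)\Big).$$

Take the supremum over $x$. ∎

**Proof of Lemma 4.** Let $p_j$ and $\hat p_j$ be the optimal prices for the two parameters. The markup formula gives $p_j-r\ge1/(2R)$, so (3) implies $\sum_ju_j(p_j)\le2R$. For $t\in I$ we have $u_j(t)\le e\,u_j(p_j)$, because $p_j=1$ if $\beta_j\ge0$ and $p_j\le t+1/|\beta_j|$ otherwise. Thus $I$ is unsaturated for $\theta$, and likewise for $\hat\theta$. Its length is at least $1/(2R)$.

*Step 1: Pointwise bounds.* Put $M_j=\sup_I\big(h_j^2+(h_j')^2/R^2\big)$ and $M=\sum_jM_j$. We claim that $M\le CRD$.

Each point of $I$ lies in a subinterval of length $1/(2R)$. After rescaling that subinterval to $[0,1]$, the function $h_j$ becomes a solution of

$$g''=(\alpha+\hat\alpha)g'-\alpha\hat\alpha g,\qquad|\alpha|,|\hat\alpha|\le1/4.$$

The integral $\int_0^1g^2$ is continuous in $(\alpha,\hat\alpha,t_0,g(t_0),g'(t_0))$. It is positive on the compact set where $t_0\in[0,1]$ and $g(t_0)^2+g'(t_0)^2=1$. By homogeneity, $g(t_0)^2+g'(t_0)^2\le C\int_0^1g^2$. Scaling back and summing over $j$ proves the claim.

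*Step 2: Optimal revenues.* For this step, assume by symmetry that $r\ge\hat r$. Then $p_j\in I$. By (3),

$$r=\sum_j(p_j-r)u_j(p_j),\qquad\hat r\ge\sum_j(p_j-r)\hat u_j(p_j).$$

The triangle inequality gives $\sqrt r-\sqrt{\hat r}\le\sqrt M$. Hence $(r-\hat r)^2\le4M$.

*Step 3: The gap.* If $|r-\hat r|>1/(4R)$, then Step 2 gives $1\le64R^2M$, which suffices. Otherwise, $p_j\in I$ and $\hat p_j>r$. Put $g_j(t)=(t-r)u_j(t)$. By (2) and (3), the gap is at most $\sum_j[g_j(p_j)-g_j(\hat p_j)]$.

Fix $j$ and define

$$v=\frac{p_j-\hat p_j}{\hat p_j-r}>-1,\qquad\zeta_j=(\beta_j-\hat\beta_j)(\hat p_j-r)+\frac{r-\hat r}{\hat p_j-\hat r}.$$

Optimality of $\hat p_j$ gives $\big(1/(\hat p_j-\hat r)+\hat\beta_j\big)(p_j-\hat p_j)\le0$. Consequently,

$$\log\frac{g_j(p_j)}{g_j(\hat p_j)}=\log(1+v)+\beta_j(p_j-\hat p_j)\le\log(1+v)-v+\zeta_jv.$$

If $|\zeta_j|\le1/2$, the supremum of the right side over $v>-1$ is $-\log(1-\zeta_j)-\zeta_j\le\zeta_j^2$. Since $g_j(\hat p_j)>0$, for every value of $\zeta_j$ we obtain

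$$1-\frac{g_j(\hat p_j)}{g_j(p_j)}\le4\zeta_j^2\le8(\beta_j-\hat\beta_j)^2+32R^2(r-\hat r)^2.$$

The identity $(\beta_j-\hat\beta_j)\sqrt{u_j}=2h_j'-\hat\beta_jh_j$ gives $(\beta_j-\hat\beta_j)^2u_j(p_j)\le8R^2M_j$. We also have $g_j(p_j)\le u_j(p_j)$ and $\sum_jg_j(p_j)=r\le1$. The gap is therefore at most $64R^2M+128R^2M\le CR^3D$. ∎

**Proof of Lemma 5.** For (a), substitution in (3) shows that market $t$ has optimal revenue $r_t$.

Take any decision. Offering every product $j>k$ at price $1$ can only raise revenue, in both markets. Define $\bar p$ by $ke^{-b\bar p}=\sum_{j\in S\cap[k]}e^{-bp_j}$. Concavity of $-v\log v$ gives $\sum_{j\in S\cap[k]}p_je^{-bp_j}\le k\bar pe^{-b\bar p}$.

Put $y=b(\bar p-t)$ and $W=b\sigma_te^{-y}$. The revenue in market $t$ is at most $(\iota+\bar pW)/(1+\iota+W)$. Since $(1+\iota)/\sigma_t\le3$, the gap is at least

$$\frac{\sigma_t(1-(1+y)e^{-y})}{1+\iota+b\sigma_te^{-y}}\ge\frac{e^y-1-y}{3e^y+b}.$$

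If $S\cap[k]$ is empty, the limiting bound $1/3$ applies. Otherwise, one of the two markets has $|y|\ge b\delta/2$.

If $y<0$ in that market, the numerator on the right is at least $\min\{y^2,|y|\}/3\ge bm/12$. The denominator is at most $7b/4$, so the gap is at least $m/21$.

If $y>0$, use $e^y-1-y\ge y^2/2$ and $1-(1+y)e^{-y}\ge\min\{y^2,1\}/4$. The gap is then at least $\min\{y^2/24,\ 1/24,\ y^2/(4b)\}\ge m/24$.

For (b), the shift does not change the conditional choice probabilities within the first $k$ products, or within the remaining alternatives. Thus $H$ is the distance between the endpoints of the curve $(\sqrt{Q_v},\sqrt{1-Q_v})$. Since $Q_v'=-Q_v(1-Q_v)$, this curve has speed $\sqrt{Q_v(1-Q_v)}/2$. Moreover, $H^2$ is at most the $\ell_1$ distance between the distributions, which is $2(Q_0-Q_s)\le2Q_0$. ∎
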